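# ON THE LIPSCHITZ CONSTANT OF OPTIMAL POLICY FUNCTIONS FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a linear program have $m$ inequality constraints and $l$ nonnegative variables. For arbitrary norms, let $H$ be the least Lipschitz constant of the optimal policy set as a function of the constraint vector. Through every optimal policy there passes an optimal policy function, defined wherever the program is solvable, with Lipschitz constant $O(m^{7/2}\ln(2+l/m))\,H$. For each fixed $m\ge3$ the order $\ln l$ is best possible in the class of all norms, even if the optimal sets are compact and no policy is prescribed. For $m\le2$ some optimal policy function has constant at most $16H$.

## 1. Introduction

Fix an $m\times l$ matrix $A$ and a vector $c\in R^l$, and associate with each $b\in R^m$ the program

$$P:\ \text{Minimize } c\cdot x\quad\text{subject to}\quad Ax\ge b,\quad x\ge0.$$

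Write $\Pi(b)$ for its value and $\zeta(b)$ for its set of optimal solutions, and assume that $B=\{b\mid\zeta(b)\ne\emptyset\}$ is nonempty. An *optimal policy function* is a map $f:B\to R^l$ with $f(b)\in\zeta(b)$ for all $b$. Böhm [3] proved that $\zeta$ is lower hemicontinuous, and continuous if it is compact-valued. He also obtained a continuous optimal policy function by lexicographic minimization.

For the set $\zeta(b)$ much more is now known. Given norms on $R^m$ and $R^l$, $\zeta$ is Lipschitz [15], [18]. Estimates for the constant appear in [14]. The least constant $H$ is called the Hoffman constant of $\zeta$. Camacho, Cánovas, Gfrerer and Parra [5] found an exact formula for it when every right-hand side varies, with the maximum norm on $b$ and any norm on $x$.

Piecewise affine and Lipschitz selections are treated in [9] and [10]. Such a function can, however, be far less stable than the set from which it is chosen. For $c=0$, the single constraint $x_1+\varepsilon x_2\ge b$ with $\varepsilon>0$, and Euclidean norms, one has $H\le1$, while the lexicographic function has constant $1/\varepsilon$.

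The best general bounds in terms of $H$ known to me come from the Steiner point [2, Chap. 9], [16]. For compact values it gives a constant $O(\sqrt l)\,H$ if the norm on $R^l$ is Euclidean, and hence $O(l)\,H$ for any norm. The versions in [2] for unbounded values or a prescribed policy also lose a power of $l$. The constants in [8] and [17] depend on the dimension of the values, which can be as large as $l$.

This note determines the worst-case dependence on $l$ for each fixed $m$. Theorem 2 gives, for all norms and without compactness, an optimal policy function through any prescribed optimal policy with constant

$$O\big(m^{7/2}\ln(2+l/m)\big)\,H .$$

Thus a logarithm replaces the power of $l$, which is an improvement when $l$ is large compared with $m$. Theorem 3 shows that, for suitable polyhedral norms, the logarithm is necessary as soon as $m\ge3$. Theorem 4 shows that for $m\le2$, with no policy prescribed, a constant factor suffices. No optimality is claimed for the power of $m$, or for a particular norm such as the Euclidean one.

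The upper bound uses the random orderings of Calinescu, Karloff and Rabani [4] and of Fakcharoenphol, Rao and Talwar [7]. It averages over random partitions, as Lee and Naor [13] do for Lipschitz extensions. On a domain of $N$ points, the tree embeddings of [7] readily give a selection with a loss of $O(\ln N)$. Here the domain is a continuum, divided into cones which may be arbitrarily thin, and the new step is to order faces instead of points. The lower bound adds equal contributions from the scales of a planar grid, a pattern familiar from [1].

## 2. Preliminaries

Norms of parameters are written $|\cdot|$ and norms of values $\|\cdot\|$. Throughout, $Y$ is a finite-dimensional normed space, and a correspondence $F$ from $D\subset R^d$ into $Y$, $d\ge1$, has nonempty closed convex values. A *selection* of $F$ is a function $f$ with $f(b)\in F(b)$ for all $b\in D$. Positive and negative parts are denoted by $t^+$ and $t^-$.

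DEFINITION 1. $F$ is *$L$-Lipschitz* if for all $b,b'\in D$ and $y\in F(b)$ there is a $y'\in F(b')$ with $\|y-y'\|\le L|b-b'|$.

DEFINITION 2. $F$ is *convex on* $E\subset D$ if $\{(b,y)\mid b\in E,\ y\in F(b)\}$ is convex.

DEFINITION 3. A *polyhedral family* is a finite family of nonempty closed convex polyhedra which contains every nonempty face of each of its members.

The first proposition is a known consequence of Hoffman's inequality [11]; see [15], [18].

PROPOSITION 1. *For any norms on $R^m$ and $R^l$ there is a least finite $H\ge0$ such that $\zeta$ is $H$-Lipschitz on $B$.*

PROPOSITION 2. *$B$ is the union of a polyhedral family of at most $(e(l+m)/m)^m$ cones, on each of which $\zeta$ is convex.*

*Proof.* Let $U=\{u\ge0\mid A^Tu\le c\}$. By duality $U\ne\emptyset$, $B$ consists of those $b$ for which $\sup_{u\in U}b\cdot u$ is finite, and this supremum is $\Pi(b)$. The normal cones of the nonempty faces of $U$ form a polyhedral family with union $B$. On each of them $\Pi$ is linear, so $\zeta$ is convex there. Every nonempty face of $U$ arises by turning at most $m$ of the $l+m$ inequalities into equations. Hence there are at most $\sum_{k\le m}\binom{l+m}{k}\le(e(l+m)/m)^m$ faces. Q.E.D.

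In the next two propositions $R^d$ carries the Euclidean norm.

PROPOSITION 3. *Let $F$ be $L$-Lipschitz and convex on $E$, and let $p\in E$, $y\in F(p)$, $s>0$. Suppose that $E$ contains all points of its affine hull within distance $s$ of $p$. Let $\pi$ be the orthogonal projection onto that hull. Then there is a $\sqrt d\,L$-Lipschitz function $h:R^d\to Y$ with $h=h\circ\pi$, $h(p)=y$, and*

$$h(z)\in F(\pi z)\quad\text{whenever}\quad|\pi z-p|\le s/\sqrt d .$$

*Proof.* Take an orthonormal basis $(e_i)$ of the subspace parallel to $E$, and points $y_{\pm i}\in F(p\pm se_i)$ within distance $Ls$ of $y$. With $t_i=(z-p)\cdot e_i$ put

$$h(z)=y+\frac1s\sum_i\big(t_i^+(y_i-y)+t_i^-(y_{-i}-y)\big).$$

This function is $L$-Lipschitz in each $t_i$, hence $\sqrt d\,L$-Lipschitz in $z$. If $|\pi z-p|\le s/\sqrt d$, then $\sum|t_i|\le s$, so $(\pi z,h(z))$ is a convex combination of $(p,y)$ and the points $(p\pm se_i,y_{\pm i})$. Q.E.D.

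The last proposition is due to Charikar, Chekuri, Goel, Guha and Plotkin [6]. A proof is included to fix the constant.

PROPOSITION 4. *For finite $T\subset R^d$ and $\rho>0$ there is a random partition of $T$ into sets of diameter at most $\rho$ which separates any $b,b'\in T$ with probability at most $3\sqrt d\,|b-b'|/\rho$.*

*Proof.* Draw independent uniform points from a cube containing all balls of radius $\rho/2$ about points of $T$. Assign each $b\in T$ to the first point drawn within distance $\rho/2$ of it. Let $C,C'$ be the balls about $b,b'$, and let $\omega_d$ be the volume of the unit ball. Separation requires the first point in $C\cup C'$ to miss $C\cap C'$. Integration along lines parallel to $b-b'$ shows that $C\setminus C'$ and $C'\setminus C$ each have volume at most $|b-b'|\,\omega_{d-1}(\rho/2)^{d-1}$. The probability is therefore at most $4|b-b'|\,\omega_{d-1}/(\omega_d\rho)$. Finally, $\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}$ by the logarithmic convexity of the gamma function. Q.E.D.

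John's theorem [12] will be used in the following form: for every norm $|\cdot|$ on $R^m$ there is a Euclidean norm $|\cdot|_2$ with $|b|\le|b|_2\le\sqrt m\,|b|$.

## 3. Main results

The bound in the first theorem depends neither on $Y$ nor on the shapes of the polyhedra.

THEOREM 1. *Let $D$ be the union of a polyhedral family $\mathcal E$ with $N$ members in Euclidean $R^d$. Let $F$ be an $L$-Lipschitz correspondence from $D$ into $Y$ which is convex on each member of $\mathcal E$. Then for all $b_0\in D$ and $y_0\in F(b_0)$ there is a selection $f$ with $f(b_0)=y_0$ and with Lipschitz constant at most*

$$\Lambda=514\,d^2(1+\ln N)\,L .$$

*Proof.* It suffices to find such a selection on each finite set $T\subset D$ containing $b_0$. Indeed, the product over $b\in D$ of the nonempty sets $\{y\in F(b)\mid\|y-y_0\|\le\Lambda|b-b_0|\}$ is compact. Each Lipschitz inequality defines a closed subset of it, and these subsets then have the finite intersection property.

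Fix $T$. We construct a random selection $g$ on $T$, with finitely many possible outcomes, such that $g(b_0)=y_0$ and

$$\mathbf E\,\|g(b)-g(b')\|\le\Lambda|b-b'|\qquad(b,b'\in T).\tag{1}$$

Since $F$ has convex values, $f=\mathbf E\,g$ is then the required function.

*Labels.* Form a list which begins with the additional set $\{b_0\}$ and continues with the members of $\mathcal E$ in order of increasing dimension. Members of equal dimension are placed in uniformly random order. For $b\in T$ and $r>0$, the *label* $E(b,r)$ is the first listed set whose distance from $b$ is at most $r$.

Fix $s_0>\operatorname{diam}T$ and put $s_k=2^{-k}s_0$ for $k\ge-1$. Choose $K\ge1$ so that $4s_K$ is smaller than every positive distance between a point of $T$ and a listed set. Let $t$ be uniform on $[1,2]$, and put $r_k=ts_k$ and $E_k(b)=E(b,r_k)$. Then

$$E_{-1}(b)=E_0(b)=\{b_0\},\qquad b\in E_{K-1}(b)=E_K(b).\tag{2}$$

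For $k=1,\dots,K$ let $\mathcal P_k$ be the partition of Proposition 4 with $\rho=s_k/\sqrt d$. The list, $t$ and the partitions are taken to be independent.

Call step $k\ge1$ *active* for $b$ if $E_{k-2}(b),E_{k-1}(b),E_k(b)$ are not all equal. Divide $T$ into *clusters* as follows. At step $0$ the only cluster is $T$. Two points share a cluster at step $k$ if they do so at step $k-1$, have the same label $E_k$, and, when step $k$ is active for them, lie in the same part of $\mathcal P_k$.

*Construction of $g$.* To each cluster $Q$ of step $k$ we attach a $\sqrt d\,L$-Lipschitz function $h_Q:R^d\to Y$ and points $p_k(b)\in D$, $b\in Q$, with the following properties.

(a) $h_Q(b)\in F(p_k(b))$ and $|p_k(b)-b|\le r_k$.

(b) If $E_{k-1}(b)=E_k(b)$, then $p_k(b)$ is the point of this set nearest to $b$.

(c) If $k\ge1$ and $Q'$ is the cluster of step $k-1$ containing $Q$, then $\|h_Q(b)-h_{Q'}(b)\|\le8Ls_k$.

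At step $0$ take the constant function $y_0$ and $p_0(b)=b_0$. If step $k$ is not active for the points of $Q$, keep $h_Q=h_{Q'}$ and $p_k=p_{k-1}$. By (b) at step $k-1$, the point $p_k(b)$ is the point of $E_k(b)$ nearest to $b$, so (a)–(c) hold.

Suppose that step $k$ is active. Then $\operatorname{diam}Q\le s_k/\sqrt d$. Pick $q\in Q$. Put $p=q$ if $E_{k-1}(q)\ne E_k(q)$, and otherwise let $p$ be the point of $E_k(q)$ nearest to $q$. In either case $|p-p_{k-1}(q)|\le r_k+r_{k-1}\le6s_k$. Hence there is a point

$$y\in F(p)\quad\text{with}\quad\|y-h_{Q'}(q)\|\le6Ls_k.\tag{3}$$

If $E_{k-1}(q)\ne E_k(q)$, let $h_Q$ be the constant $y$ and put $p_k(b)=q$. Then (a) holds and (b) is vacuous.

Now let $E_{k-1}(q)=E_k(q)=E$. Every nonempty proper face of $E$ is listed before $E$. Its distance from $q$ therefore exceeds $r_{k-1}=2r_k$, and its distance from $p$ exceeds $r_k\ge s_k$. Thus $E$ contains all points of its affine hull within distance $s_k$ of $p$. In particular $p=\pi q$, where $\pi$ is the projection onto that hull. Let $h_Q$ be the function of Proposition 3 with $s=s_k$, and put $p_k(b)=\pi b$. For $b\in Q$ we have $|\pi b-p|\le|b-q|\le s_k/\sqrt d$. So $\pi b\in E$ and $h_Q(b)\in F(\pi b)$. Since $E=E_k(b)$, (a) and (b) follow.

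In both cases $h_Q(q)=y$. Each of $h_Q$ and $h_{Q'}$ changes by at most $Ls_k$ between two points of $Q$, so (3) gives (c).

Define $g(b)=h_Q(b)$, where $Q$ is the cluster of $b$ at step $K$. By (2), (a) and (b), $g(b)\in F(b)$. No step is active for $b_0$, so $g(b_0)=y_0$. All choices can be made by fixed rules from the labels $E_k(b)$ and the partitions. Then $g$ is a random variable with finitely many outcomes.

*Proof of* (1). Let $\varepsilon=|b-b'|$. If $b$ and $b'$ always share a cluster, then $\|g(b)-g(b')\|\le\sqrt d\,L\varepsilon$. If they first lie in different clusters at step $k$, then (c) gives

$$\|g(b)-g(b')\|\le\sqrt d\,L\varepsilon+16L\sum_{i\ge k}s_i=\sqrt d\,L\varepsilon+32Ls_k .$$

The second case requires either that $E_k(b)\ne E_k(b')$, or that step $k$ is active for $b$ and $\mathcal P_k$ separates the two points. By independence and Proposition 4,

$$\mathbf E\,\|g(b)-g(b')\|\le\sqrt d\,L\varepsilon+32L\,(I+3d\varepsilon J),\tag{4}$$

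where $I=\sum_{k=1}^Ks_k\Pr[E_k(b)\ne E_k(b')]$ and $J$ is the expected number of steps active for $b$.

Let $N_j$ be the number of $j$-dimensional members of $\mathcal E$, and put

$$S=\sum_{j=0}^d\sum_{i=1}^{N_j}\frac1i,\qquad\text{so that}\quad1\le S\le2d(1+\ln N).$$

Given a fixed function $\delta:\mathcal E\to R$, call $E\in\mathcal E$ a *record* if it is listed before every other member $E'$ of the same dimension with $\delta(E')\le\delta(E)$. Number the members of one dimension by nondecreasing $\delta$. The $i$th is a record with probability at most $1/i$. Hence the expected number of records is at most $S$.

First take $\delta(E)=\operatorname{dist}(b,E)$. Every label of $b$ other than the initial one is a record. As $r$ decreases, $E(b,r)$ can only move later in the list, so each change of label produces a new record. Each change makes at most two steps active. Thus $J\le2S$.

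Next take $\delta(E)=\min\{\operatorname{dist}(b,E),\operatorname{dist}(b',E)\}$. Suppose that $E(b,r)\ne E(b',r)$, and let $E$ be the earlier of the two. It is the first listed set with $\delta\le r$, so it is either $\{b_0\}$ or a record. It lies within distance $r$ of exactly one of $b,b'$, so $\delta(E)\le r<\delta(E)+\varepsilon$. The set of all such $r$ therefore has expected Lebesgue measure at most $(1+S)\varepsilon$. Since $r_k$ is uniform on $[s_k,2s_k]$ and independent of the list,

$$I=\sum_{k=1}^K\int_{s_k}^{2s_k}\Pr[E(b,r)\ne E(b',r)]\,dr\le(1+S)\varepsilon\le2S\varepsilon .$$

The right side of (4) is thus at most $257\,dSL\varepsilon\le\Lambda\varepsilon$. Q.E.D.

THEOREM 2. *Let $R^m$ and $R^l$ carry any norms, and let $H$ be the least Lipschitz constant of $\zeta$. For every $b_0\in B$ and $x_0\in\zeta(b_0)$ there is an optimal policy function $f$ with $f(b_0)=x_0$ and*

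$$\|f(b)-f(b')\|\le2100\,m^{7/2}\ln(2+l/m)\,H\,|b-b'|\qquad(b,b'\in B).$$

*If the norm on $R^m$ is Euclidean, $m^{7/2}$ may be replaced by $m^3$.*

*Proof.* The number $N$ of cones in Proposition 2 satisfies

$$1+\ln N\le m\big(2+\ln(1+l/m)\big)\le4m\ln(2+l/m).$$

Theorem 1 with $d=m$ gives the Euclidean case. In general, $\zeta$ is $H$-Lipschitz for the norm $|\cdot|_2$ of John's theorem, and the return to $|\cdot|$ costs a factor $\sqrt m$. Q.E.D.

Conversely, if a $\lambda$-Lipschitz optimal policy function passes through every point of the graph of $\zeta$, then $H\le\lambda$. So only the factor in front of $H$ can be improved. The next theorem shows that its order in $l$ cannot.

THEOREM 3. *Let $m\ge3$ and $l\ge10800$, and give $R^m$ the norm $|b|=\sum|b_i|$. There are a program $P$ with compact optimal sets and a polyhedral norm on $R^l$ such that $H\le6$, while every optimal policy function has Lipschitz constant at least $(\ln l)/7500$.*

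*Proof.* For each integer $K\ge1$ we construct an example with three rows, at most $900\cdot12^K$ variables and $H\le6$, in which every selection has constant at least $K/600$.

This will suffice. Take the largest $K$ with $900\cdot12^K\le l$. Then $l<12^{5K}$, so $K/600\ge(\ln l)/7500$. Add zero rows, and variables with zero columns and unit costs, until the matrix is $m\times l$. Add the absolute values of the new variables to the norm. The new variables vanish at every optimum, and the optimal set depends only on $b_1,b_2,b_3$, so both bounds persist.

*The program.* Let $n=30\cdot2^K$, let $\Sigma=\{b\in R^3\mid b\ge0,\ |b|=n\}$, and let $V$ be the set of integer points of $\Sigma$. Call $v,w\in V$ *adjacent* if $|v-w|=2$. Put $\rho(v,w)=\max\{|v_1-w_1|,|v_2-w_2|\}$, which equals $1$ for adjacent points.

For each *level* $k=0,\dots,K-1$ let $s_k=2^k$. At that level give $v\in V$

$$\text{the parity }\ \lfloor v_1/(5s_k)\rfloor\bmod2\qquad\text{and the color }\ \lfloor v_2/(5s_k)\rfloor\bmod3 .$$

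A *state* at $v$ is a zero-one matrix $\sigma=(\sigma_{kj})$, with $0\le k<K$ and $j=0,1,2$, whose $k$th row has sum $1$ if $v$ has parity $0$ at level $k$, and sum $2$ otherwise. There are $3^K$ states at each $v$. For every $v$ and every state $\sigma$ at $v$, introduce a variable $x_{v\sigma}$ with column $v$ and cost $v\cdot v+n^2$. The number of variables is at most $3^Kn^2=900\cdot12^K$.

Since $A\ge0$, we have $\zeta(b)=\zeta(b^+)$. The lines on which some $b_i$ is an integer cut $\Sigma$ into triangles

$$\Delta=\{b\in\Sigma\mid a_i\le b_i\le a_i+1,\ i=1,2,3\},$$

where the $a_i$ are nonnegative integers with sum $n-1$ or $n-2$. The vertices of $\Delta$ are pairwise adjacent and linearly independent. Define $u\in R^3$ by

$$u_i=2a_i+1+n-\frac1n\sum_ja_j(a_j+1).$$

All $u_i$ are positive because $\sum_ja_j(a_j+1)\le n(n-1)$. For $v\in V$,

$$v\cdot v+n^2-u\cdot v=\sum_i(v_i-a_i)(v_i-a_i-1)\ge0,$$

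with equality exactly at the vertices of $\Delta$. So every feasible $x$ satisfies $c\cdot x\ge u\cdot Ax\ge u\cdot b$. Equality holds throughout if and only if $Ax=b$ and $x$ uses only vertices of $\Delta$.

For $b$ in the cone over $\Delta$ write $b=\sum_v\alpha_v(b)v$, where $\alpha_v(b)\ge0$ vanishes unless $v$ is a vertex of $\Delta$. Then

$$\zeta(b)=\Big\{x\ge0\ \Big|\ \sum_\sigma x_{v\sigma}=\alpha_v(b)\text{ for all }v\in V\Big\}.\tag{5}$$

In particular $B=R^3$ and all optimal sets are compact.

*The norm.* Call a color $j$ *safe* at $z\in V$ and level $k$ if, at that level, the points $v\in V$ with $\rho(z,v)\le2s_k$ either all have the same parity or all have color $j$. Put $\psi_k(r)=\min\{s_k,(2s_k-r)^+\}$ and

$$\|x\|=\sum_{v,\sigma}|x_{v\sigma}|+\max_{z\in V}\ \sum_k\ \sum_{j\text{ safe at }z,k}\Big|\sum_{v,\sigma}\psi_k(\rho(z,v))\,\sigma_{kj}\,x_{v\sigma}\Big|.\tag{6}$$

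This is a polyhedral norm. Each coordinate vector $e_{v\sigma}$ has norm at most $1+3\sum_ks_k\le n$. Since $\sum_v\alpha_v(b)=|b|/n$,

$$\|x\|\le|b|\qquad(b\ge0,\ x\in\zeta(b)).\tag{7}$$

*The bound $H\le6$.* Let $v,w$ be adjacent and let $\sigma$ be a state at $v$. Define a state $\tau$ at $w$ row by row. If $v$ and $w$ have the same parity at level $k$, copy row $k$. Otherwise keep the entry indexed by the color of $v$, and choose the other two entries so as to obtain the required row sum. This is always possible.

Suppose that $j$ is safe at $z,k$ and that $\psi_k(\rho(z,v))$ or $\psi_k(\rho(z,w))$ is nonzero. Then both $v$ and $w$ lie within $\rho$-distance $2s_k$ of $z$, and therefore $\tau_{kj}=\sigma_{kj}$. Moreover, $\psi_k$ has slope $-1$ on $(2^k,2^{k+1})$ and is constant on either side of this interval. These intervals are disjoint. Hence

$$\|e_{v\sigma}-e_{w\tau}\|\le2+3\max_z\sum_k|\psi_k(\rho(z,v))-\psi_k(\rho(z,w))|\le5.\tag{8}$$

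If $b,b'$ lie in one triangle $\Delta$, then $\sum_v|\alpha_v(b)-\alpha_v(b')|=|b-b'|$. By (5), any $x\in\zeta(b)$ can be changed into a point of $\zeta(b')$ by moving a total mass $\frac12|b-b'|$ between vertices of $\Delta$, using the moves $e_{v\sigma}\mapsto e_{w\tau}$. By (8) the change has norm at most $\frac52|b-b'|$. Subdividing segments shows that $\zeta$ is $\frac52$-Lipschitz on $\Sigma$. By homogeneity the same holds on every nonnegative multiple of $\Sigma$.

Now let $b,b'\ge0$, $b\ne0$, $x\in\zeta(b)$, and put $\theta=|b'|/|b|$. Then $\theta x\in\zeta(\theta b)$, and $\|\theta x-x\|\le|b-b'|$ by (7). Also $|\theta b|=|b'|$ and $|\theta b-b'|\le2|b-b'|$. So $x$ lies within distance $6|b-b'|$ of $\zeta(b')$. The case $b=0$ follows directly from (7). Since $|b^+-b'^+|\le|b-b'|$, we obtain $H\le6$ on all of $R^3$.

*The bound for selections.* Let $f$ be a $\lambda$-Lipschitz selection. For $v\in V$, (5) shows that $f(v)$ is a probability vector on the states at $v$. Put $y_{kj}(v)=\sum_\sigma\sigma_{kj}f_{v\sigma}(v)$. Then

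$$y_{k0}(v)+y_{k1}(v)+y_{k2}(v)=1+(\text{parity of }v\text{ at level }k).\tag{9}$$

Let $p=n/2$. Identify points of $V$ with their first two coordinates, and let $G$ be the square grid $0\le v_1,v_2<p$. It has fewer than $2p^2$ horizontal and vertical edges, each joining adjacent points. For an edge $vw$ let $W_k(vw)$ be the sum of $|y_{kj}(v)-y_{kj}(w)|$ over the colors $j$ which are safe at both ends at level $k$. Take $z=v$ in (6). Since $\psi_k(0)=\psi_k(1)=s_k$,

$$\sum_ks_kW_k(vw)\le\|f(v)-f(w)\|\le2\lambda.\tag{10}$$

Fix $k$ and write $s=s_k$. As $30s$ divides $p$, the grid splits into $p^2/(150s^2)$ rectangles of width $10s$ and height $15s$. In one rectangle, measure coordinates from the lower left corner. For each integer $i$ with $2s\le i<3s$ and each color $j$, take the path

$$(i,\,i)\to(i,\,i+5js)\to(i+5s,\,i+5js)\to(i+5s,\,i).$$

Parity is constant within $\rho$-distance $2s$ of any point of a vertical leg. The color is $j$ within $\rho$-distance $2s$ of any point of the horizontal leg. So $j$ is safe along the whole path.

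For given $i$ the three paths have the same two endpoints, of parities $0$ and $1$. By (9), the increments of $y_{kj}$ along the $j$th path, summed over $j$, total $1$. Hence the sum of $W_k$ over the union of the three paths is at least $1$. Different values of $i$ and different rectangles use disjoint sets of edges. Therefore

$$s_k\sum_{vw\in G}W_k(vw)\ge s\cdot s\cdot\frac{p^2}{150s^2}=\frac{p^2}{150}.$$

Summing over $k$ and using (10) gives $Kp^2/150\le4p^2\lambda$, that is, $\lambda\ge K/600$. Q.E.D.

Three rows are the fewest with which such an example can be built.

THEOREM 4. *If $m\le2$, then for any norms there is a piecewise linear optimal policy function with Lipschitz constant at most $16H$.*

*Proof.* Note that $0\in\zeta(0)$ and $\zeta(tb)=t\zeta(b)$ for $t>0$. So for each unit vector $u\in B$ the set $\zeta(u)$ contains a point of norm at most $H$. For $m=1$, extend these points linearly along the half-lines.

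Let $m=2$. By John's theorem it suffices to obtain the constant $11H$ for a Euclidean norm. The convex cone $B$ contains the negative quadrant, so it meets the unit circle in an arc or in the whole circle. Traverse this set by unit vectors $u_0,\dots,u_n$ at angles $0=\theta_0<\dots<\theta_n\le2\pi$, with steps at most $\pi/2$. Choose them so that each sector between consecutive vectors lies in a cone of Proposition 2. Pick successively $x_i\in\zeta(u_i)$ with $\|x_0\|\le H$ and $\|x_{i+1}-x_i\|\le H(\theta_{i+1}-\theta_i)$.

For an arc put $z_i=x_i$. For the whole circle, $u_n=u_0$. In that case choose a second chain $x_i'\in\zeta(u_i)$ in the same way, going backward from $x_n'=x_0$, and put

$$z_i=\Big(1-\frac{\theta_i}{2\pi}\Big)x_i+\frac{\theta_i}{2\pi}\,x_i' .$$

Then $z_n=z_0$ and $\|x_i-x_i'\|\le2\pi H$. In both cases $z_i\in\zeta(u_i)$ and

$$\|z_i\|\le(1+2\pi)H,\qquad\|z_{i+1}-z_i\|\le2H(\theta_{i+1}-\theta_i).$$

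Let $f$ be linear on each sector with $f(u_i)=z_i$. It is continuous, and it is a selection because the graph of $\zeta$ over each sector is a convex cone. The unit vectors in the directions $u_i+u_{i+1}$ and $u_{i+1}-u_i$ are orthogonal. The linear map of the $i$th sector sends them to vectors of norm at most $\sqrt2(1+2\pi)H$ and $\pi H/\sqrt2$ respectively. Its norm is therefore at most $11H$. Since $B$ is convex, $f$ is $11H$-Lipschitz. Q.E.D.

*Remark.* The gain in Theorem 2 is greatest for programs with exponentially many variables, and game theory supplies an example. For a side payment game $w$ with $n$ players, maximize $\sum_Sw(S)x_S$ over coalition weights $x_S\ge0$ subject to $\sum_{S\ni i}x_S\le b_i$, where $b_i$ is the time available to player $i$. Here $m=n$ and $l=2^n-1$, so the Steiner point estimates quoted in Section 1 lose a factor exponential in $n$. By Theorem 2, for any norms, any optimal system of weights extends to an optimal rule for all $b\ge0$ whose Lipschitz constant is at most $O(n^{9/2})$ times that of the optimal set.
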